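\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\LID}{\texttt{LID}(x)}
\newcommand{\gconv}{\varrho_{\mathcal{N}}(x,\delta)}
\newcommand{\uconv}{\varrho_{\mathcal{U}}(x,\delta)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\title{On Convolutions in the Noise Level:\\ A Short Proof that FLIPD Recovers Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data is often modelled as lying on low-dimensional submanifolds, and the dimension of the submanifold containing a datum is called its local intrinsic dimension (LID). The FLIPD estimator of \citet{kamkari2024} extracts LID from a diffusion model by measuring how quickly the log density of noised data changes with the log noise level. \citet{leung2025} proved that this rate has the correct limit on every embedded submanifold. We give a much shorter proof of their theorem. Once a power of the noise level is factored out, the noised density is a one-dimensional convolution, in the log noise level, of a fixed smooth kernel with a bounded function that has a positive limit. The logarithmic derivative of such a convolution tends to zero, which is the theorem. The proof involves no estimate of a Gaussian integral over the manifold, removes the second moment assumption, and applies to $C^1$ submanifolds. We also give a short proof of the companion result for uniform noise.
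\end{abstract}

\section{Introduction}

According to the manifold hypothesis \citep{bengio2013}, many data distributions on $\R^D$ are supported on a submanifold of much smaller dimension, or on a union of such submanifolds. The \emph{local intrinsic dimension} of a datum $x$, written $\LID$, is the dimension of the submanifold that contains it. A generative model that has learned the distribution carries information about this number, and several LID estimators are built on such models. One of them is FLIPD \citep{kamkari2024}, which uses a diffusion model \citep[DM;][]{song2021} and rests on the identity
\begin{equation}\label{eq:main}
\LID = D+\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\gconv .
\end{equation}
Here $\gconv$ is the density at $x$ of the data after adding Gaussian noise of standard deviation $e^\delta$. \citet{kamkari2024} proved equation~\ref{eq:main} for affine submanifolds, and \citet{leung2025} proved it for general ones.

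It is natural to expect $\gconv$ to be asymptotic to a constant multiple of $e^{(d-D)\delta}$, where $d=\LID$. The difficulty is that asymptotic relations cannot in general be differentiated. \citet{leung2025} therefore estimate $\gconv$ and its derivative separately, as two integrals over the manifold.

In this work we avoid both estimates by using the exact formula
\begin{equation}\label{eq:key}
\gconv=(2\pi)^{-D/2}e^{(d-D)\delta}\int_\R\theta(t)\,h(t-\delta)\rd t,
\end{equation}
where $\theta(t)$ is $e^{-dt}$ times the probability of the ball of radius $e^t$ around $x$, and $h$ is an explicit smooth kernel depending only on $d$. The data enters only through $\theta$, whereas the derivative of the integral falls only on $h$. All we need from the manifold is that $\theta$ has a positive limit at $-\infty$. Equation~\ref{eq:main} then follows from $\int_\R h'=0$. The whole proof is in Section~\ref{sec:gaussian}.

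\section{Setup and Background}

\subsection{Setup and Notation}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean norm, $B_k(z,r)$ for the open ball in $\R^k$ with centre $z$ and radius $r$, and $\omega_k$ for the volume of $B_k(0,1)$, with $\omega_0=1$. The data is a random vector $X$ in $\R^D$, and the query point $x$ is fixed throughout. We let
\begin{equation}
F(r)\coloneqq\mathbb{P}(\|X-x\|<r).
\end{equation}
Convolving the law of $X$ with a Gaussian of covariance $e^{2\delta}I_D$, or with the uniform distribution on $B_D(0,e^\delta)$, gives densities whose values at $x$ are, respectively,
\begin{equation}\label{eq:defs}
\gconv\coloneqq(2\pi)^{-D/2}e^{-D\delta}\,\E\exp\left(-\tfrac12\|X-x\|^2e^{-2\delta}\right)
\quad\text{and}\quad
\uconv\coloneqq\omega_D^{-1}e^{-D\delta}F(e^\delta).
\end{equation}

Now let $\M\subset\R^D$ be a $d$-dimensional embedded $C^1$ submanifold containing $x$, and let $X$ have density $p$ with respect to the Riemannian measure on $\M$. If $d=0$, then $\M$ is discrete and this is the counting measure. If $d\geq1$, then by definition there is a \emph{parametrization at $x$}. This is a $C^1$ map $\phi:U\to\R^D$ on an open neighbourhood $U$ of $0\in\R^d$, with $\phi(0)=x$, which is a homeomorphism onto an open subset of $\M$ and whose Jacobian matrix $J_\phi$ has rank $d$. By the definition of the Riemannian measure, for Borel $V\subset U$,
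\begin{equation}\label{eq:chart}
\mathbb{P}(X\in\phi(V))=\int_Vq(y)\rd y,\quad\text{where}\quad q(y)\coloneqq p(\phi(y))\sqrt{\det\left(J_\phi(y)^\top J_\phi(y)\right)}.
\end{equation}
We always arrange that $J_\phi(0)^\top J_\phi(0)=I_d$, which a linear change of variables in $\R^d$ achieves. Then, if $p$ is continuous at $x$,
\begin{equation}\label{eq:first_order}
\frac{\|\phi(y)-x\|}{\|y\|}\to1\quad\text{and}\quad q(y)\to p(x)\qquad\text{as }y\to0.
\end{equation}

\subsection{Diffusion Models and FLIPD}

This subsection is motivation and is not used in the proofs. Let $s_\delta\coloneqq\nabla\log\varrho_{\mathcal N}(\,\cdot\,,\delta)$ be the score of the noised data. Up to a known rescaling of space and time, this is the function that a DM is trained to approximate. The heat equation $\partial_\delta\varrho_{\mathcal N}=e^{2\delta}\Delta\varrho_{\mathcal N}$ gives
\begin{equation}
D+\frac{\partial}{\partial\delta}\log\gconv=D+e^{2\delta}\left(\Tr\nabla s_\delta(x)+\|s_\delta(x)\|^2\right).
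\end{equation}
FLIPD evaluates the right-hand side at a very negative $\delta$, with the learned score in place of $s_\delta$. Equation~\ref{eq:main} thus says that FLIPD with the exact score converges to $\LID$.

\section{Related Work}

\citet{tempczyk2022} showed that $\log\gconv=(d-D)\delta+\mathcal O(1)$, which does not by itself determine the limit of the derivative. The closest work to ours is that of \citet{leung2025}, whose theorems we reprove. They express the derivative through a ratio of two Gaussian integrals over $\M$, and split each integral into a near part and a far part. They squeeze the kernel on the near parts between two flat Gaussians, bound the far parts using a moment assumption, and identify the limit from the second moment of a Gaussian. For uniform noise, they construct a flow between sublevel sets of the distance to $x$, and then apply the general Leibniz rule and Stokes' theorem.

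Later work obtains finer conclusions under stronger hypotheses. \citet{seo2026} show that the error in equation~\ref{eq:main} is $\mathcal O(e^{2\delta})$ for compact manifolds of positive reach and densities of H\"older smoothness greater than two. \citet{brosse2026} expand the noised density and its logarithmic derivatives on manifolds with corners, by localizing, rescaling and Taylor expanding, as in Laplace's method. Even when reduced to leading order, that route to equation~\ref{eq:main} needs a far-field bound, the limits of two rescaled integrals over $\M$, and a Gaussian moment computation. Ours replaces these with the volume of a small ball and a convolution on the real line.

The tools we use are classical. The scaling $F(r)\sim cr^d$ underlies early dimension estimators \citep{pettis1979,grassberger1983}. Relating a radial average of a measure to its ball averages by a convolution in the scale variable is a standard device in Fatou-type theorems; see \citet{rudin1978} and \citet[Lemma~2.8 and the proof of Theorem~2.10]{sarkar2020}. Our Proposition~\ref{prop:conv} could also be deduced from the Abelian half of Karamata's theorem and the monotone density theorem \citep[Section~1.7]{bingham1987}. For smooth $\M$, the coordinates we use for uniform noise are an instance of the Morse lemma \citep[Lemma~2.2]{milnor1963}. Our proofs invoke none of these results. Our contribution is to observe that differentiating the convolution in the scale variable proves equation~\ref{eq:main} directly.

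\section{Result Statements and Discussion}

Our first statement contains Theorem~1 of \citet{leung2025}.

\begin{theorem}\label{th:gaussian}
Let $X$ have density $p$ on a $d$-dimensional embedded $C^1$ submanifold $\M$ of $\R^D$. If $p$ is continuous and positive at $x\in\M$, then
\begin{equation}
\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\gconv=d-D.
\end{equation}
\end{theorem}

\citet{leung2025} assume in addition that $\M$ is smooth and that the geodesic distance from $x$ to $X$ has a finite second moment. Their extension to unions of submanifolds holds without these assumptions as well.

\begin{corollary}\label{cor:gaussian}
Let $\M_j$ be countably many embedded $C^1$ submanifolds of $\R^D$, of dimensions $d_j$. Suppose that with probability $\pi_j>0$, where $\sum_j\pi_j=1$, the vector $X$ is drawn from a density $p_j$ on $\M_j$. If $x\in\M_i$ is at positive distance from $\cup_{j\neq i}\M_j$, and $p_i$ is continuous and positive at $x$, then
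\begin{equation}
\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\gconv=d_i-D.
\end{equation}
\end{corollary}

This is equation~\ref{eq:main}. The separation condition concerns only $x$, and it is implied by the uniform separation of the $\M_j$ that \citet{leung2025} require.

For uniform noise the statement needs some care, because the derivative may fail to exist at arbitrarily negative $\delta$. For example, take $\M=\R$ and $x=0$. Let $p$ be proportional to the function equal to $1$ at $0$, to $1+2^{-k}$ when $2^{-k-1}\leq|y|<2^{-k}$ for $k=0,1,\dots$, and to $0$ elsewhere. Then $p$ is continuous and positive at $0$, but $F$ has a corner at every $r=2^{-k}$. The limit in Theorem~2 of \citet{leung2025} must therefore be taken over those $\delta$ at which the derivative exists, and we make this explicit.

\begin{theorem}\label{th:uniform}
Under the assumptions of Theorem~\ref{th:gaussian}, $\log\uconv$ is differentiable at almost every $\delta$, and along its points of differentiability,
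\begin{equation}
\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\uconv=d-D.
\end{equation}
If $p$ is continuous on a neighbourhood of $x$, then every sufficiently negative $\delta$ is such a point.
\end{theorem}

\begin{corollary}\label{cor:uniform}
Under the assumptions of Corollary~\ref{cor:gaussian}, the conclusions of Theorem~\ref{th:uniform} hold with $d_i$ and $p_i$ in place of $d$ and $p$.
\end{corollary}

\section{Proofs}

\subsection{Gaussian Case: Theorem~\ref{th:gaussian} and Corollary~\ref{cor:gaussian}}\label{sec:gaussian}

Theorem~\ref{th:gaussian} is the combination of the next two propositions. The first involves no noise, and the second involves no manifold.

\begin{prop}\label{prop:ball}
Under the assumptions of Theorem~\ref{th:gaussian}, $F(r)/r^d\to\omega_d\,p(x)$ as $r\to0$.
\end{prop}

\begin{proof}
If $d=0$, then $F(r)=p(x)$ for small $r$. Otherwise, fix $\epsilon\in(0,1)$. By equation~\ref{eq:first_order}, we have $(1-\epsilon)\|y\|\leq\|\phi(y)-x\|\leq(1+\epsilon)\|y\|$ on some open ball $W\subset U$ centred at $0$. Since $\phi(W)$ is open in $\M$, it contains $\M\cap B_D(x,r)$ for small $r$. Hence, for small $r$,
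\begin{equation}
\phi\left(B_d\left(0,\tfrac{r}{1+\epsilon}\right)\right)\subset\M\cap B_D(x,r)\subset\phi\left(B_d\left(0,\tfrac{r}{1-\epsilon}\right)\right).
\end{equation}
By equations~\ref{eq:chart} and~\ref{eq:first_order}, the first and last sets have probabilities $(p(x)+o(1))\,\omega_dr^d(1\pm\epsilon)^{-d}$. Divide by $r^d$, let $r\to0$, and then let $\epsilon\to0$.
\end{proof}

\begin{prop}\label{prop:conv}
Let $X$ be any random vector in $\R^D$ and let $d\geq0$. If $F(r)/r^d\to c\in(0,\infty)$ as $r\to0$, then $\frac{\partial}{\partial\delta}\log\gconv\to d-D$ as $\delta\to-\infty$.
\end{prop}

\begin{proof}
Define
\begin{equation}
\theta(t)\coloneqq e^{-dt}F(e^t)\quad\text{and}\quad h(t)\coloneqq\exp\left((d+2)t-\tfrac12e^{2t}\right).
\end{equation}
The function $\theta$ tends to $c$ at $-\infty$ and satisfies $0\leq\theta(t)\leq e^{-dt}$, so it is bounded on $\R$. Both $h$ and $h'=(d+2-e^{2t})h$ are $\mathcal O(e^{-|t|})$.

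Apply the identity $e^{-a^2/2}=\int_a^\infty ue^{-u^2/2}\rd u$ with $a=\|X-x\|e^{-\delta}$. Tonelli's theorem and the substitution $u=e^t$ give
\begin{equation}
\E\exp\left(-\tfrac12\|X-x\|^2e^{-2\delta}\right)=\int_0^\infty F(ue^\delta)\,ue^{-u^2/2}\rd u=e^{d\delta}\int_\R\theta(\delta+t)h(t)\rd t.
\end{equation}
Call the last integral $g(\delta)$. Then $\gconv=(2\pi)^{-D/2}e^{(d-D)\delta}g(\delta)$ and $g(\delta)=\int_\R\theta(t)h(t-\delta)\rd t$, which is equation~\ref{eq:key}. In this second form, the bounds on $\theta$ and $h'$ allow us to differentiate $g$ under the integral sign. Dominated convergence then shows that, as $\delta\to-\infty$,
\begin{equation}
g(\delta)\to c\int_\R h(t)\rd t>0
\quad\text{and}\quad
g'(\delta)=-\int_\R\theta(\delta+t)h'(t)\rd t\to-c\int_\R h'(t)\rd t=0.
\end{equation}
Therefore $\frac{\partial}{\partial\delta}\log\gconv=d-D+g'(\delta)/g(\delta)\to d-D$.
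\end{proof}

This completes the proof of Theorem~\ref{th:gaussian}.

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
For small $r$, the ball $B_D(x,r)$ meets no $\M_j$ with $j\neq i$, so
\begin{equation}\label{eq:union}
F(r)=\pi_i\,\mathbb{P}_{X'\sim p_i}(\|X'-x\|<r).
\end{equation}
Proposition~\ref{prop:ball} gives $F(r)/r^{d_i}\to\pi_i\,\omega_{d_i}\,p_i(x)>0$, and Proposition~\ref{prop:conv} applies.
\end{proof}

\subsection{Uniform Case: Theorem~\ref{th:uniform} and Corollary~\ref{cor:uniform}}

With uniform noise there is no smooth kernel to absorb the derivative, so we need the probabilities of thin shells as well as those of balls. These are easy to find in coordinates that preserve the distance to $x$, which we construct in Appendix~\ref{app:uniform}.

\begin{prop}\label{prop:radial}
Let $x$ be a point of an embedded $C^1$ submanifold of $\R^D$ of dimension $d\geq1$. There is a parametrization $\phi:U\to\R^D$ at $x$ such that $\|\phi(y)-x\|=\|y\|$ for all $y\in U$.
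\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
The function $F$ is monotone, hence differentiable almost everywhere, and it is positive on $(0,\infty)$ by Proposition~\ref{prop:ball}. By equation~\ref{eq:defs}, $\log\uconv$ is differentiable at $\delta$ exactly when $F$ is differentiable at $r=e^\delta$, and its derivative is then $rF'(r)/F(r)-D$. If $d=0$, then $F$ is constant for small $r$ and we are done.

For $d\geq1$, use the parametrization of Proposition~\ref{prop:radial}, so that $F(r)=\int_{B_d(0,r)}q(y)\rd y$ for small $r$. Since $q(y)\to p(x)$ as $y\to0$, we have
\begin{equation}
F(r')-F(r)=(p(x)+o(1))\,\omega_d\left((r')^d-r^d\right)\quad\text{as }r\to0,\text{ uniformly in }r'\in(r,2r).
\end{equation}
Dividing by $r'-r$ and letting $r'\downarrow r$ gives $F'(r)=(p(x)+o(1))\,d\,\omega_dr^{d-1}$ wherever $F'(r)$ exists. Together with Proposition~\ref{prop:ball}, this yields $rF'(r)/F(r)\to d$.

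Finally, if $p$ is continuous near $x$, then $q$ is continuous near $0$. In polar coordinates, $F(r)=\int_0^ru^{d-1}\int_{S^{d-1}}q(uw)\rd w\rd u$, so $F$ is continuously differentiable for small $r>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Differentiability almost everywhere again holds because $F$ is positive and monotone. By equation~\ref{eq:union}, for sufficiently negative $\delta$, $\log\uconv$ differs from the corresponding quantity for $p_i$ by the constant $\log\pi_i$. Now apply Theorem~\ref{th:uniform} to $p_i$.
\end{proof}

\section{Conclusions and Future Work}

We have given a short proof of the theorem of \citet{leung2025} that justifies FLIPD, under weaker assumptions. The proof shows that the manifold hypothesis is needed for just one thing, namely that small balls around $x$ have probability asymptotic to $cr^d$. Proposition~\ref{prop:conv} applies whenever this holds, even if $d$ is not an integer.

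\citet{leung2025} ask which other noise distributions satisfy equation~\ref{eq:main}. We used only that the Gaussian is a mixture of uniform distributions on balls, with a resulting kernel $h$ that is smooth and decays together with its derivative. Finding the weakest such conditions, and treating noise that is not radial, are natural next steps. Our results also concern only the exact score, and they leave open how errors in a learned score affect FLIPD.

\appendix

\section{Proofs for the Uniform Case}\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:radial}]
Translate so that $x=0$, and take any parametrization $\phi$ as in Section~\ref{sec:setup}, so that $A\coloneqq J_\phi(0)$ satisfies $A^\top A=I_d$. We rescale each $y\in U$ to have the same length as its image:
\begin{equation}
T(y)\coloneqq a(y)\,y,\quad\text{where}\quad a(y)\coloneqq\frac{\|\phi(y)\|}{\|y\|}\text{ for }y\neq0\quad\text{and}\quad a(0)\coloneqq1.
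\end{equation}
Since $a$ is continuous at $0$, the map $T$ is differentiable at $0$ with $J_T(0)=I_d$. Since $\phi$ vanishes only at $0$, the map $T$ is $C^1$ on $U\setminus\{0\}$. There, writing $w\coloneqq y/\|y\|$,
\begin{equation}
J_T(y)=a(y)I_d+w\left(J_\phi(y)^\top\frac{\phi(y)}{\|\phi(y)\|}-a(y)\,w\right)^{\!\top}.
\end{equation}
As $y\to0$, we have $a(y)\to1$, $J_\phi(y)\to A$, and $\phi(y)/\|\phi(y)\|=Aw+o(1)$. The vector in parentheses is thus $A^\top Aw-w+o(1)=o(1)$, and $J_T(y)\to I_d$. Hence $T$ is $C^1$ on $U$, and the inverse function theorem provides a $C^1$ inverse near $0$. The map $\phi\circ T^{-1}$ is a parametrization at $x$ with Jacobian $A$ at $0$. It preserves norms because $\|T(y)\|=\|\phi(y)\|$.
\end{proof}

\end{document}
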